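\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\xhat}{\hat x}
\newcommand{\eps}{\varepsilon}
\newcommand{\Olog}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Reg}{Reg}

\title{Infinitely Many Phase Transitions in\\ Online Linear Regression with Paid Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
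In the online regression model of Merlis, Jang and Cesa-Bianchi, a larger payment buys features with a smaller noise covariance. For unknown covariances, they bound the regret by $\Olog((dT)^{2/3})$, prove a one-dimensional lower bound of order $T^{2/3}$, and leave the dependence on the dimension $d$ open. We determine the minimax exponent for all $d=T^a$, $0\le a\le1$, when the observed features are well conditioned. Up to factors $T^{o(1)}$, the regret is $T^{2/3}$ until $d=\sqrt T$. It then passes through infinitely many regimes, $d^{1/3}T^{1/2}$, $d^{7/12}T^{1/3}$, $d^{7/10}T^{1/4},\dots$, and the $k$th regime ends at $d=T^{(k+3)/(k+5)}$. The $k$th lower bound hides the best payment in the sign of a cycle of $k$ correlations, and holds for Gaussian noise and arbitrary prediction rules. A polynomial-time algorithm matches all these bounds.
\end{abstract}

\section{Introduction}

A learner who predicts from measurements can often buy better ones. \citet{merlis} model this as an online linear regression problem in $\R^d$. In each of $T$ rounds the learner chooses a payment, and the covariance of the feature noise decreases with the payment in the positive semidefinite order. If these covariances are unknown, the learner has to find both the right payment and the right predictor for it. Their algorithm for this case has regret $\Olog((dT)^{2/3})$, which is trivial once $d\ge\sqrt T$. Their lower bound $\Omega(T^{2/3})$ is one-dimensional, and they ask for the optimal dependence on $d$.

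Searching for a payment costs $T^{2/3}$, and learning one predictor costs about $d$, so one might hope for regret $T^{2/3}+d$. We show that this fails by a polynomial factor for every $d=T^a$ with $1/2<a<1$, and we find the exponent that replaces it. Define
\[
\rho_k(a)=a+\frac1{k+1}\Bigl(1-\frac{k+3}{k+2}\,a\Bigr),\qquad
\rho(a)=\max\Bigl\{\frac23,\ \sup_{k\ge1}\rho_k(a)\Bigr\}.
\]
For well-conditioned observations, the minimax regret is $T^{\rho(a)+o(1)}$. The function $\rho$ is piecewise linear, and every $k$ contributes a piece. The first pieces are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$a=\log_Td$&$[0,\frac12]$&$[\frac12,\frac23]$&$[\frac23,\frac57]$&$[\frac57,\frac34]$&$[\frac34,\frac79]$&$\cdots$\\[2pt]
regret&$T^{2/3}$&$d^{1/3}T^{1/2}$&$d^{7/12}T^{1/3}$&$d^{7/10}T^{1/4}$&$d^{23/30}T^{1/5}$&$\cdots$\\
\bottomrule
\end{tabular}
\end{center}
In particular, no finite sum of monomials in $d$ and $T$ describes the minimax regret.

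The regimes arise from the monotonicity assumption. A correlation can appear in the noise over a short range of payments only if the variances involved decrease enough to make room for it. A long cycle of such correlations changes the optimal loss less than a short one, but it is also harder to detect. Each cycle length is the adversary's best choice in some range of dimensions. Our lower bounds apply directly to the model of \citet{merlis}. The upper bound strengthens one of their assumptions: the second-moment matrix of the observed features must be bounded below by a constant, where they only require it to be positive definite.

\paragraph{Outline.} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} gives the model and the main theorem. Section~\ref{sec:lower} presents the lower bounds and Section~\ref{sec:upper} the algorithm. Section~\ref{sec:summary} lists what remains open. Full proofs are in the appendices.

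\section{Related Work}\label{sec:related}

\paragraph{Paid features.} The model, the $T^{2/3}$ lower bound and the discretization of payments are due to \citet{merlis}. Their model follows work on noisy features \citep{cesa} and paid experts \citep{hoeven}. \citet{kim} study the logistic version. With an unknown noise profile their bound gives $\Olog(d^{1/3}T^{2/3})$, and their lower bound is again one-dimensional.

\paragraph{Estimating the optimal loss.} The optimal loss of a regression problem can be estimated from fewer samples than its optimal predictor \citep{dicker,verzelen,kong}, a fact used in contextual bandits by \citet{foster}. The closest work technically is that of \citet{kong}. For a single distribution with unknown covariance, they estimate the degree-$k$ term of a polynomial approximation to the optimal loss with error $d^{(k-1)/2}/N^{k/2}$ from $N<d$ samples, and they prove lower bounds. We borrow the use of unbiased polynomial estimators, and the idea of hiding information in high moments. Our problem involves a whole monotone chain of distributions, which must share samples, and each sample costs regret. Estimating higher-order terms at coarser resolutions is in the spirit of \citet{robins} and \citet{giles}.

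\paragraph{Lower bound techniques.} Planting one good interval in a flat loss goes back to \citet{kleinberg}. To show that our interval is hard to recognize, we use the information-percolation inequality of \citet{abbe}; see also \citet{polyanskiy}.

\section{Setting}\label{sec:setting}

We use the model of \citet{merlis}. In round $t$, a hidden vector $x_t\in\R^d$ is drawn independently from $D_x$, and $y_t=x_t^\top\theta^*$. The learner pays $c_t\in[0,1]$ and sees $\xhat_t=x_t+n_t$, where $n_t\sim D_n(c_t)$ is fresh zero-mean noise, independent of $x_t$, with covariance $\Sigma_n(c_t)$. It predicts $\hat y_t(\xhat_t)$ and then sees $y_t$. None of $D_x$, $D_n$ and $\theta^*$ is known. Let $\Sigma_x=\E[x_tx_t^\top]$ and $\Sigma_{\xhat}(c)=\Sigma_x+\Sigma_n(c)$.

\paragraph{Additional notation.} Norms are Euclidean for vectors and operator norms for matrices, and $\|u\|_A^2=u^\top Au$. The notation $\Olog$ hides powers of $\log T$.

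\paragraph{Regularity assumptions.} The map $\Sigma_n$ is nonincreasing in the order $\preceq$. The vectors $x_t-\E x_t$ and $n_t$ are $R^2$-subgaussian, and $\|\theta^*\|,\|\E x_t\|\le S$. We also assume $\Sigma_{\xhat}(1)\succeq\kappa I$. The positive numbers $R,S,\kappa$, and $\lambda$ below, are known and do not depend on $d$ or $T$.

\paragraph{Optimality criterion.} Let $\ell(c,\nu)=\E[(\xhat^\top\nu-y)^2]+\lambda c$, where $\xhat$ is bought at payment $c$. Let $\ell^*(c)=\min_{\|\nu\|\le S}\ell(c,\nu)$ and $\ell^*=\inf_c\ell^*(c)$.

\subsection{Minimax Regret}
The regret is $\Reg(T)=\E\sum_{t\le T}\bigl((\hat y_t(\xhat_t)-y_t)^2+\lambda c_t\bigr)-T\ell^*$. We write $\Reg^*(d,T)$ for its minimax value under the assumptions above.

\begin{theorem}\label{thm:main}
Fix $R\ge\sqrt2$, $S\ge1$, $\kappa\in(0,1]$ and $\lambda=1/2$. For every $a\in[0,1]$,
\[
\Reg^*(\lfloor T^a\rfloor,T)=T^{\rho(a)+o(1)}\qquad\text{as }T\to\infty.
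\]
\end{theorem}

Let $I_1=[\frac12,\frac23]$ and $I_k=[\frac{k+2}{k+4},\frac{k+3}{k+5}]$ for $k\ge2$. Since $\rho_1(a)=\frac12+\frac a3$ and
\[
\rho_{k+1}(a)-\rho_k(a)=\frac1{(k+1)(k+2)}\Bigl(\frac{k+5}{k+3}\,a-1\Bigr),
\]
we have $\rho=2/3$ on $[0,\frac12]$ and $\rho=\rho_k$ on $I_k$. Theorem~\ref{thm:main} follows from the next two sections.

\section{Lower Bounds from Hidden Cycles}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $a\in I_k$, and let $d=\lfloor T^a\rfloor$. For every algorithm there is a centered Gaussian instance with $R^2=2$, $S=\kappa=1$ and $\lambda=1/2$ on which
\[
\Reg(T)=\Omega\bigl(T^{\rho_k(a)}\bigr)=\Omega\Bigl(d^{\,1-\frac{k+3}{(k+1)(k+2)}}\;T^{\frac1{k+1}}\Bigr).
\]
This holds even if the algorithm knows $D_x$ and $\theta^*$ and makes nonlinear predictions.
\end{theorem}

The full proof is in Appendix~\ref{app:lower}.

\begin{proofsketch}
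The signal lies in one coordinate $e_0$, and the other coordinates help to cancel its noise. We divide the payments into about $1/w$ groups, and each group into $L\approx d^{1/(k+2)}$ cells. In each group, the optimal predictor has an unknown component of norm about $w$. A learner who visits a group $d/w^2$ times therefore incurs regret of order $d$ there.

Each cell also has a cycle of noise correlations that starts at $e_0$, runs through $k-1$ random directions, and returns to $e_0$. Flipping the sign of this cycle lowers the loss of the cell by about $w^k/L$. With a small multiple of $d/w^2$ visits to a group, a typical cell receives too few samples to reveal its sign. The learner must either explore every group, at a cost of $d/w$, or risk missing a flipped cell, at a cost of $Tw^k/L$. We choose $w$ to balance the two.
\end{proofsketch}

Appending independent standard Gaussian noise coordinates cannot help the learner, so $\Reg^*$ is nondecreasing in $d$. Hence the lower bound in Theorem~\ref{thm:main} for $a<1/2$ follows from the one-dimensional instance of \citet{merlis}, which satisfies our assumptions. For $a=1$, it follows by letting $k\to\infty$.

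\section{A Matching Algorithm}\label{sec:upper}

The main step is to estimate the optimal losses of all payments together. Define
\[
\eps(w)=\sup_{k\ge1}\;w^kd^{-1/(k+2)}.
\]
The $k$th term is the gap hidden by a cycle of length $k$ in Section~\ref{sec:lower}. We show that about $d/w^3$ samples reveal every larger gap, on every instance. Fix $\gamma\in(0,1)$ and put $B=\lceil T^\gamma\rceil$.

\begin{proposition}\label{prop:chain}
Let $d,K\le T$ and $1/T\le w\le1/B$, with $T$ large. Suppose we can sample random vectors $Z_1,\dots,Z_K\in\R^{d+1}$ whose subgaussian norms are bounded by a known constant, and whose second-moment matrices satisfy $I\preceq M_1\preceq\dots\preceq M_K$. For a given unit vector $e$, let $z_i=M_i^{-1}e$ and $G_i=e^\top z_i$. There is an adaptive procedure that, with probability at least $1-T^{-3}$, draws $O(B^4dw^{-3}\log T)$ samples in total and returns estimates with
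\[
|\hat G_i-G_i|=O(\eps(w)),\qquad\|\hat z_i-z_i\|^2=O(w^2+\eps(w))\qquad\text{for all }i.
\]
\end{proposition}

The full proof is in Appendix~\ref{app:chain}.

\begin{proofsketch}
We descend a $B$-ary tree of index intervals. At each node we learn a low-dimensional subspace outside which the matrices vary little. This lets us expand $z_i$ into pieces, where a piece of order $j$ has size $w^j$ and multiplies the variance by at most $(1+d/N)^j$ at a node with $N$ samples. The increments of $G_i$ are bilinear forms in these pieces. We estimate how the quadratic form of each piece is divided among the children of a node, and allocate samples in that proportion. Every bilinear term is then either known to be $O(\eps(w))$ or estimable to that accuracy.
\end{proofsketch}

We apply the proposition to the joint second moments of $(\xhat,y)$, and handle the constraint $\|\nu\|\le S$ by interpolating in its Lagrange multiplier.

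\begin{corollary}\label{cor:est}
For $d,w,T$ as above and any set of at most $T$ payments, there is a procedure \textsc{Estimate}$(w)$ with the following guarantee. With probability at least $1-T^{-2}$, it uses $\Olog(B^4d/w^3)$ rounds, all at payments in the set. For each $c$ in the set, it returns $\hat\ell(c)$ and $\hat\nu(c)$ such that
\[
|\hat\ell(c)-\ell^*(c)|\le\bar\eps(w),\qquad\ell(c,\hat\nu(c))-\ell^*(c)=\Olog(w^2+\eps(w)),
\]
where $\bar\eps(w)=\Olog(\eps(w))$ is known. It always returns predictors of norm at most $S$.
\end{corollary}

Algorithm~\ref{alg} uses this procedure within successive elimination \citep{evendar}.

\begin{algorithm}[ht]
\caption{Payment elimination with shared loss estimates}\label{alg}
\begin{algorithmic}
\STATE {\bf Require:} $\gamma\in(0,1)$, $w_*\in[1/T,1/B]$
\STATE {\bf Initialize:} $\mathcal A=\{1/T,2/T,\dots,1\}$ and $\hat\nu(c)=0$ for all $c$
\FOR{$w=2^sw_*$, where $s=\lfloor\log_2(1/(Bw_*))\rfloor,\dots,1,0$}
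\STATE Run \textsc{Estimate}$(w)$ on $\mathcal A$, predicting meanwhile with the previous $\hat\nu(c)$
\STATE Keep the payments $c\in\mathcal A$ with $\hat\ell(c)\le\min_{\mathcal A}\hat\ell+2\bar\eps(w)$
\ENDFOR
\STATE Commit to any $c\in\mathcal A$. Predict by least squares over $\|\nu\|\le S$, fitted to the rounds since committing
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix any positive $R,S,\kappa,\lambda$ and any $a\in[0,1)$, and let $d=\lfloor T^a\rfloor$. Set $w_*=(d/T)^{1/3}$ if $a\le1/2$, and $w_*=T^{a-\rho(a)}$ otherwise. For every sufficiently small fixed $\gamma>0$, Algorithm~\ref{alg} runs in polynomial time and has regret $\Olog(T^{\rho(a)+7\gamma})$.
\end{theorem}

Corollary~\ref{cor:est} and Theorem~\ref{thm:upper} are proved in Appendix~\ref{app:regret}. For $a=1$, predicting zero has regret $O(T)$. This completes Theorem~\ref{thm:main}.

\section{Summary and Future Work}\label{sec:summary}

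We determined how far the $\Olog((dT)^{2/3})$ bound for unknown noise covariances can be improved when the observations are well conditioned. Gaussian instances are the hardest in this class, as far as the exponent is concerned, and they produce infinitely many regimes.

Two questions are not answered here. First, our upper bound loses a factor $T^{o(1)}$, and its constants grow quickly as $\gamma\to0$. We do not know whether logarithmic factors suffice within each regime. Second, if $\kappa$ may vanish with $T$, our lower bounds remain valid, but we do not claim that they are tight.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2020)]{abbe} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \emph{Ann.\ Appl.\ Probab.}, 2020. Numbering as in arXiv:1806.03227.
\bibitem[Cesa-Bianchi et~al.(2011)]{cesa} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Online learning of noisy data. \emph{IEEE Trans.\ Inf.\ Theory}, 2011.
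\bibitem[Dicker(2014)]{dicker} L.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 2014.
\bibitem[Duchi and Wainwright(2013)]{duchi} J.~Duchi and M.~Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
\bibitem[Even-Dar et~al.(2006)]{evendar} E.~Even-Dar, S.~Mannor and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
\bibitem[Foster et~al.(2019)]{foster} D.~Foster, A.~Krishnamurthy and H.~Luo. Model selection for contextual bandits. \emph{NeurIPS}, 2019.
\bibitem[Giles(2008)]{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper.\ Res.}, 2008.
\bibitem[Kim et~al.(2026)]{kim} S.~Kim, K.~Jang and S.-Y.~Yun. Beyond second-order information: paid logistic regression with noisy features. arXiv:2610.12919.
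\bibitem[Kleinberg(2004)]{kleinberg} R.~Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. \emph{NeurIPS}, 2004.
\bibitem[Kong and Valiant(2018)]{kong} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.
\bibitem[Merlis et~al.(2025)]{merlis} N.~Merlis, K.~Jang and N.~Cesa-Bianchi. Online linear regression with paid stochastic features. arXiv:2511.08073.
\bibitem[Polyanskiy and Wu(2018)]{polyanskiy} Y.~Polyanskiy and Y.~Wu. Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
\bibitem[Robins et~al.(2008)]{robins} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2008.
\bibitem[Trefethen(2013)]{trefethen} L.~N.~Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
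\bibitem[van der Hoeven et~al.(2023)]{hoeven} D.~van der Hoeven, C.~Pike-Burke, H.~Qiu and N.~Cesa-Bianchi. Trading-off payments and accuracy in online classification with paid stochastic experts. \emph{ICML}, 2023.
\bibitem[Vershynin(2010)]{vershynin} R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
\bibitem[Verzelen and Gassiat(2018)]{verzelen} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 2018.
\end{thebibliography}

\appendix

\section{Proofs for the Lower Bounds}\label{app:lower}

Fix $k$ and $a\in I_k$, and let $T$ be large. Constants $C$ depend only on $k$. Put
\[
m=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor,\quad w=T^{a-\rho_k(a)},\quad L=\lceil m^{1/(k+2)}\rceil,\quad h=\frac wL,\quad\eta=\frac{hw^{k-1}}{9\cdot2^k}.
\]
We have $w\to0$ because $a<\frac{k+2}{k+3}$. The definition of $\rho_k$ gives
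\begin{equation}\label{eq:balance}
T\eta\asymp d/w\asymp T^{\rho_k(a)}.
\end{equation}
For $k\ge2$, the inequality $a\ge\frac{k+2}{k+4}$ gives $w^{k+1}L\ge1/C$, and hence $w^2L\to\infty$.

\subsection{The Instances}

Select one coordinate vector $e_0$ and two disjoint blocks of $m$ other coordinates. Let $\theta^*=e_0$ and $x_t\sim\Ncal(0,e_0e_0^\top)$. There are $\lfloor1/(20w)\rfloor$ \emph{groups} $b=1,2,\dots$, each with $L$ \emph{cells} $(b,j)$, $1\le j\le L$. Cells are ordered lexicographically.

Group $b$ has a hidden vector $\tau_b$ in the first block. Each cell has $k-1$ hidden vectors $u_1,\dots,u_{k-1}$ in the second block, and a sign $\sigma$. All hidden vectors are independent and uniform on $\{\pm m^{-1/2}\}^m$. For the cell $(b,j)$, define
\begin{gather*}
f_0=\sqrt h\,e_0,\qquad f_i=\sqrt w\,u_i\quad(0<i<k),\qquad f_k=\sigma\sqrt h\,e_0,\\
A_{bj}=\sum_{i=1}^k(f_{i-1}+f_i)(f_{i-1}+f_i)^\top,\qquad\bar A_{bj}=4\sum_{i=1}^{k-1}f_if_i^\top.
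\end{gather*}
Then $0\preceq A_{bj}\preceq\bar A_{bj}+4he_0e_0^\top$. The noise in this cell is $\Ncal(0,\Sigma_{bj})$, where
\[
\Sigma_{bj}=(2-20bw)I+w(e_0+\tau_b)(e_0+\tau_b)^\top+5h(L-j)e_0e_0^\top+A_{bj}+\sum_{j'>j}\bar A_{bj'}.
\]
The sign of a cell affects only that cell's covariance.

Let $U_b$ be the matrix whose columns are the $(k-1)L$ vectors $u_i$ of group $b$, and suppose $\|U_b\|^2\le2$. The terms of $\Sigma_{bj}$ after the first then sum to a matrix between $0$ and $15wI$. Hence, for all choices of signs,
\begin{equation}\label{eq:mono}
I\preceq\Sigma_{bj}\preceq2I,\qquad\Sigma_{bj}-\Sigma_{b,j+1}\succeq he_0e_0^\top,\qquad\Sigma_{bL}-\Sigma_{b+1,1}\succeq5wI.
\end{equation}
In cell $(b,j)$ we have $\E[y\mid\xhat]=\nu_{bj}^\top\xhat$, where $\nu_{bj}=(\Sigma_{bj}+e_0e_0^\top)^{-1}e_0$ has norm at most $1$. Its mean squared error is
\[
r_{bj}=1-e_0^\top\nu_{bj}=\frac{s_{bj}}{1+s_{bj}},\qquad s_{bj}=\frac1{e_0^\top\Sigma_{bj}^{-1}e_0}\in[1,2].
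\]

Call $\sigma=(-1)^{k-1}$ the \emph{default} sign. Let $r^\circ_{bj}$ be the value of $r_{bj}$ when the sign is the default and $U_b$ is replaced by a matrix with orthonormal columns in the second block. By rotation invariance, $r^\circ_{bj}$ is deterministic. By \eqref{eq:mono}, it strictly decreases along the cells. Give cell $(b,j)$ the price
\[
c_{bj}=2(r^\circ_{11}-r^\circ_{bj})\in[0,1/3].
\]
A payment $c$ buys the last cell whose price is at most $c$. Since $\lambda=1/2$, the quantity $r^\circ_{bj}+\lambda c_{bj}$ is the same for all cells.

Let $\Gcal$ be the event that $\|U_b^\top U_b-I\|\le C\sqrt{L/m}$ for all $b$. For $k=1$ it always holds. For $k\ge2$, the singular value bound for random sign matrices \citep[Theorem~5.39]{vershynin} gives $\Pb(\Gcal^c)\le2e^{-L}/w\to0$.

\begin{claim}\label{claim:valid}
On $\Gcal$, every choice of signs gives an instance with $R^2=2$ and $S=\kappa=1$. If only the sign of $(b,j)$ differs from the default, then $\ell^*(c)\ge\ell^*+\eta$ for every payment $c$ that buys another cell.
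\end{claim}

\begin{proof}
The first statement follows from \eqref{eq:mono}. For the second, suppose first that the matrices $U_b$ have orthonormal columns and that $k\ge2$. Separate the coordinate $e_0$:
\[
\Sigma_{bj}=\begin{pmatrix}\Sigma_{00}&q^\top\\q&\Gamma\end{pmatrix},\qquad q=w\tau_b+\sqrt{hw}\,(u_1+\sigma u_{k-1}),\qquad s_{bj}=\Sigma_{00}-q^\top\Gamma^{-1}q.
\]
Neither $\Sigma_{00}$ nor $\Gamma$ depends on $\sigma$. The span of $u_1,\dots,u_{k-1}$ is invariant under $\Gamma$. On it, $\Gamma$ acts as a tridiagonal matrix $\Gamma_0$ with off-diagonal entries $w$ and eigenvalues in $[1,2]$. Cramer's rule gives $(\Gamma_0^{-1})_{1,k-1}=(-w)^{k-2}/\det\Gamma_0$. So the part of $s_{bj}$ that depends on $\sigma$ is
\[
2\sigma h(-w)^{k-1}/\det\Gamma_0.
\]
For $k=1$ this holds with $\det\Gamma_0=1$, since $A_{bj}=2h(1+\sigma)e_0e_0^\top$. Flipping the default sign thus lowers $s_{bj}$ by at least $2^{3-k}hw^{k-1}$, and lowers $r_{bj}$ by at least $8\eta$.

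For $k=1$ this finishes the proof. For $k\ge2$, on $\Gcal$, each $U_b$ is within $C\sqrt{L/m}$ of its orthonormal polar factor. Replacing it by that factor changes each covariance by at most $Cw\sqrt{L/m}$ in norm. The same bound holds for each $r_{bj}$, because inversion is $1$-Lipschitz on matrices $\succeq I$. Since $m\ge(L/2)^{k+2}$, this change is at most $C\eta(w^2L)^{-(k-1)/2}\le\eta$. A gap of at least $6\eta$ remains.
\end{proof}

Let $\Pb_0$ be the joint law of the hidden vectors and the interaction under the default signs. Let $\Pb_{bj}$ be this law with the sign of $(b,j)$ flipped. Both are also well defined outside $\Gcal$. We include the algorithm's random seed in the history. Let $T_b$ and $T_{bj}$ count the visits to a group and to a cell. For a small constant $\zeta=\zeta(k)>0$, put
\[
N=\lceil\zeta m/w^2\rceil,\qquad N'=\lceil4N/L\rceil\le\frac{10\zeta m}{w^2L}.
\]
Constants $C$ do not depend on $\zeta$. By \eqref{eq:balance}, $N'\le T/2$.

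\subsection{The Cost of Exploring a Group}

If round $t$ uses cell $(b,j)$ and prediction rule $\hat y_t$, let $X_t=\E_{\xhat}(\hat y_t(\xhat)-\nu_{bj}^\top\xhat)^2$, where $\xhat$ is a fresh observation from that cell. Since $\nu_{bj}^\top\xhat$ is the conditional mean of $y$, each instance satisfies
\begin{equation}\label{eq:decomp}
\Reg(T)=\E\sum_t\bigl(\ell^*(c_t)-\ell^*\bigr)+\E\sum_tX_t.
\end{equation}

\begin{lemma}\label{lem:cost}
For each $b$, the $\Pb_0$-probability of the following event is at most $1/10$: $\Gcal$ holds, $T_b\ge N$, and the sum of $X_t$ over the first $N$ visits to group $b$ is less than $Nw^2/1600$.
\end{lemma}

\begin{proof}
The event $\Gcal$ does not involve $\tau_b$. Fix all other hidden vectors so that it holds. Let $\Sigma,\Sigma'$ be the covariances of a cell of group $b$ under two values $\tau,\tau'$ of $\tau_b$. They differ by a matrix of rank at most $2$ and norm at most $2w$. So the KL divergence between the two laws of an observation is at most $Cw^2$. Other groups do not depend on $\tau_b$. By the chain rule, the history stopped at the $N$th visit to $b$, or at time $T$ if earlier, has mutual information at most $CNw^2$ with $\tau_b$.

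By Hoeffding's inequality, any fixed point of the cube is within distance less than $1$ of $\tau_b$ with probability at most $e^{-m/8}$. Fano's inequality \citep{duchi} then shows that every cube-valued guess $\hat\tau$ based on the stopped history satisfies
\begin{equation}\label{eq:fano}
\Pb_0(\|\hat\tau-\tau_b\|<1)\le\frac{CNw^2+\ln2}{m/8}\le\frac1{10},
\end{equation}
provided $\zeta$ is small.

Now let $\|\tau-\tau'\|\ge1$, and let $\nu,\nu'$ be the corresponding predictors in one cell. We have
\[
\nu-\nu'=(\Sigma'+e_0e_0^\top)^{-1}(\Sigma'-\Sigma)\nu,\qquad\nu=\frac{e_0}{3-20bw}+O(w),\qquad(\Sigma'-\Sigma)e_0=w(\tau'-\tau).
\]
Therefore $\|\nu-\nu'\|\ge w/9-O(w^2)\ge w/10$. The two laws $P,P'$ of $\xhat$ are at total variation distance $O(w)$. Under $P$, we have $|(\nu-\nu')^\top\xhat|\ge w/10$ with probability at least $0.3$. Writing $X_t(\tau)$ for the value of $X_t$ computed under $\tau$, every prediction rule thus satisfies
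\[
X_t(\tau)+X_t(\tau')\ge\frac12\int\bigl((\nu-\nu')^\top\xhat\bigr)^2\min(dP,dP')\ge\frac{w^2}{800}.
\]
Let $\hat\tau$ minimize the sum of $X_t(\tau)$ over the first $\min(N,T_b)$ visits. This is a function of the stopped history. On the event in the statement, the last display forces $\|\hat\tau-\tau_b\|<1$, so \eqref{eq:fano} applies.
\end{proof}

\subsection{The Sign Stays Hidden}

We use the following consequence of \citet[Theorem~3.6]{abbe}. Put independent uniform signs $\chi_x$ on the vertices of a finite graph. On each edge $xy$, observe $Y_{xy}=\sqrt{s_{xy}}\,\chi_x\chi_y+\xi_{xy}$, where the $\xi_{xy}$ are independent standard Gaussians. Then, for distinct vertices $o,o'$,
\begin{equation}\label{eq:perc}
\E\bigl[\E[\chi_o\chi_{o'}\mid Y]^2\bigr]\le\sum_{\text{simple paths from $o$ to $o'$}}\ \prod_{xy\in\text{path}}2s_{xy}.
\end{equation}
Indeed, their theorem bounds the left side by the probability that $o$ and $o'$ are connected when each edge is independently open with probability $\E\tanh^2(s+\sqrt s\,\xi)$. This is at most $\min(1,s+s^2)\le2s$, and a union bound gives \eqref{eq:perc}.

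\begin{lemma}\label{lem:hidden}
For each cell, the event $\mathcal E_{bj}=\{T_b<N,\ T_{bj}<N'\}$ satisfies $|\Pb_0(\mathcal E_{bj})-\Pb_{bj}(\mathcal E_{bj})|\le1/16$.
\end{lemma}

\begin{proof}
Fix all hidden vectors except $u_1,\dots,u_{k-1}$ of this cell. We build a table from which the interaction can be simulated. Each row has its own independent standard Gaussian \emph{factors} $g_i$. Each occurrence of $\xi$ below is a fresh $\Ncal(0,I/(2k))$ vector.
\begin{itemize}
\item There are $N'$ rows listing the $2k$ vectors $g_if_{i-1}+\xi$ and $g_if_i+\xi$, for $1\le i\le k$. The sum of such a row has law $\Ncal(0,A_{bj}+I)$.
\item There are $N$ rows listing the vectors $2g_if_i+\xi$, for $0<i<k$. The sum of such a row has law $\Ncal(0,\bar A_{bj}+\frac{k-1}{2k}I)$.
\end{itemize}
Adding an independent Gaussian of known covariance turns a sum of the first kind into noise for cell $(b,j)$. In the same way, a sum of the second kind gives noise for any cell $(b,j')$ with $j'<j$. No other cell depends on $\sigma$ or on the $u_i$. So the table suffices to run the interaction until $\mathcal E_{bj}$ is decided.

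Let $Y$ consist of the table and all magnitudes $|g_i|$, and make $\sigma$ uniform. The total variation distance between the laws of $Y$ given $\sigma=\pm1$ equals $\E|\E[\sigma\mid Y]|$. It suffices to show that $\E[\E[\sigma\mid Y]^2]\le1/256$.

Given the magnitudes, the table is an instance of the model in \eqref{eq:perc}. There is a vertex for each factor, and a layer of $m$ vertices for the coordinates of each $u_i$. Two terminals $o,o'$ carry the signs $1$ and $\sigma$ of $f_0$ and $f_k$. Fixing the sign of $o$ is harmless, since a global flip changes neither $Y$ nor $\chi_o\chi_{o'}$. Each entry of the table is either pure noise or, after rescaling, one edge observation. An edge from a factor $g$ to a terminal has $s=2kg^2h$. An edge from $g$ to a coordinate has $s\le8kg^2w/m$.

A simple path alternates between factors and other vertices. Each factor on it contributes $g^4$, which has mean $3$. Take the expectation over the magnitudes, and then drop the requirement that the path be simple. Call two consecutive edges through a factor a \emph{step}, and let $\pi=CN'w^2/m$, so that $\pi\le C\zeta/L$ after enlarging $C$. From a given vertex, sum the weights of the steps over the factor and the destination. The totals are at most
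\[
\begin{array}{ll}
CN'hw=\pi m/L&\text{from $o$ into layer $1$},\\
CN'(w/m)^2m=\pi&\text{from a layer into a given adjacent layer},\\
C(N+N')w^2/m\le C\zeta&\text{within a layer},\\
CN'hw/m=\pi/L&\text{from layer $k-1$ to $o'$}.
\end{array}
\]
Here we used that a factor in a row of the second kind touches only one layer.

For small $\zeta$, the steps from a coordinate to all coordinates have total weight at most $1/2$. For $k\ge2$, a path has its first step, its last step, and the $k-2$ steps that first enter layers $2,\dots,k-1$. Between them lie $k-1$ stretches of other steps, each of total weight at most $\sum_{r\ge0}2^{-r}=2$. The path sum is therefore at most
\[
2^{k-1}\pi^km/L^2\le2^{k-1}(C\zeta)^km/L^{k+2}\le2^{k-1}(C\zeta)^k.
\]
For $k=1$, every path is a single step, and the sum is at most $CN'h^2=\pi m/L^2$, so the same bound holds. It is at most $1/256$ for small $\zeta$.
\end{proof}

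\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose first that $\Pb_0(T_b\ge N)\ge1/4$ for every $b$. By Lemma~\ref{lem:cost},
\[
\E_0\Bigl[\mathbf 1_{\Gcal}\sum_tX_t\Bigr]\ge\Bigl\lfloor\frac1{20w}\Bigr\rfloor\Bigl(\frac14-\frac1{10}-o(1)\Bigr)\frac{Nw^2}{1600}=\Omega(d/w).
\]
Otherwise, some $b$ has $\Pb_0(T_b<N)>3/4$. When $T_b<N$, at most $L/4$ cells of that group have $T_{bj}\ge N'$. Hence some $j$ has $\Pb_0(\mathcal E_{bj})\ge9/16$. Lemma~\ref{lem:hidden} gives $\Pb_{bj}(\mathcal E_{bj}\cap\Gcal)\ge1/2-o(1)$, so by Claim~\ref{claim:valid},
\[
\E_{bj}\Bigl[\mathbf 1_{\Gcal}\sum_t\bigl(\ell^*(c_t)-\ell^*\bigr)\Bigr]\ge\Bigl(\frac12-o(1)\Bigr)(T-N')\eta=\Omega(T\eta).
\]
In both cases, \eqref{eq:decomp} and \eqref{eq:balance} show that some realization of the hidden vectors in $\Gcal$ has regret $\Omega(T^{\rho_k(a)})$.
\end{proof}

\section{Proofs for Estimation along a Monotone Chain}\label{app:chain}

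We prove Proposition~\ref{prop:chain}. Constants $C$ now depend on $\gamma$ and the subgaussian bound, and $T$ is large in terms of these. Put
\[
\eps=\eps(w),\qquad\alpha=w/B,\qquad J=\lceil1/\gamma\rceil+1,\qquad j_*=\lceil2/\gamma\rceil.
\]
Then $w^{j_*}\le T^{-2}\le wd^{-1/3}\le\eps\le w$. Inductions over the depth have at most $J$ steps, so their constants remain bounded.

We use three standard facts. Let $\hat M$ be the sample second moment of $N$ draws, with mean $M$. Bounded fourth moments give
\begin{equation}\label{eq:var}
\Var(u^\top\hat Mx)\le C\|u\|^2\|x\|^2/N.
\end{equation}
For a fixed orthogonal projector $P$ of rank $r$ and $N\ge r+t$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:op}
\|P(\hat M-M)P\|\le C\sqrt{(r+t)/N}
\end{equation}
\citep[Remark~5.40]{vershynin}. For $I\preceq M\preceq M+\Delta\preceq CI$, the Woodbury identity gives
\begin{equation}\label{eq:res}
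C^{-1}M^{-1}\Delta M^{-1}\preceq M^{-1}-(M+\Delta)^{-1}\preceq M^{-1}\Delta M^{-1}.
\end{equation}

\subsection{The Tree and Its Subspaces}

Let $Z_0$ be a simulated standard Gaussian, so that $M_0=I$, and let $Z_i=Z_K$ for $i>K$. The root is the index interval $[0,B^J]$. Each node of depth less than $J$ is divided into $B$ equal intervals that share endpoints. For $v=[i,i']$, put
\[
M_v=M_i,\qquad z_v=z_i,\qquad G_v=G_i,\qquad\Delta_v=M_{i'}-M_i.
\]
At the root, $z_v=e$ and $G_v=1$ are known. For a child $v'$ of $v$, put $\delta_{v'}=M_{v'}-M_v$. Then $0\preceq\delta_{v'}\preceq\Delta_v$ and $\sum_{v'}\Delta_{v'}=\Delta_v$.

Each node that the procedure reaches receives a \emph{weight} $h_v\in[0,1]$ and an orthogonal projector $P_v$. Write $Q_v=I-P_v$ and $N_v=h_vd/\alpha^3$. The root has $h_v=1$ and $P_v=I$. A reached node is \emph{open} if its depth is less than $J$ and $h_v>\eps$, and is \emph{terminal} otherwise. Open nodes have $N_v\ge\alpha^{-2}$. We maintain
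\begin{equation}\label{eq:inv}
h_{v'}\le h_v,\qquad\rank P_v\le\alpha^2N_v,\qquad\|Q_v\Delta_vQ_v\|\le C\alpha,\qquad\sum_{v\text{ of a given depth}}h_v\le C.
\end{equation}

Stage $l=0,\dots,J-1$ treats the children of all open nodes of depth $l$. In this stage, a \emph{batch} contains, for every open node $v$ of depth at most $l$, $\lceil N_v\rceil$ fresh draws at each of the $B+1$ endpoints of its children. Differences of sample second moments in a batch give unbiased estimates $\hat\delta_{v'}$ and $\hat\Delta_{v'}$. By \eqref{eq:inv}, a batch has $O(B^4d/w^3)$ samples. Each stage uses $O(\log T)$ batches, which gives the stated sample bound.

A stage has three steps, and each step uses fresh batches. Each estimate below meets its stated accuracy with probability at least $1-T^{-7}$, conditionally on the earlier steps having succeeded. There are $O(B^J)=O(T^3)$ estimates. We work on the event that they all succeed.

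\paragraph{Step 1: subspaces.} Pool $O(\log T)$ batches. By \eqref{eq:op} and \eqref{eq:inv}, this gives symmetric matrices $\tilde\delta_{v'}$ and $\tilde\Delta_{v'}$, supported on the range of $P_v$, that are within $2\alpha$ of $P_v\delta_{v'}P_v$ and $P_v\Delta_{v'}P_v$. Let $P_{v'}$ project onto the eigenvectors of $\tilde\Delta_{v'}$ with eigenvalue above $3\alpha$. Then $P_{v'}\preceq P_v$. The quadratic form of $\Delta_{v'}$ is at least $\alpha$ on unit vectors in the range of $P_{v'}$, and at most $5\alpha$ on those in the range of $P_v-P_{v'}$. Therefore
\begin{equation}\label{eq:rank}
\alpha\rank P_{v'}\le\operatorname{tr}\Delta_{v'},\qquad\|\Delta_{v'}^{1/2}Q_{v'}\|\le\|\Delta_v^{1/2}Q_v\|+\sqrt{5\alpha}.
\end{equation}
This proves the third condition in \eqref{eq:inv} for $v'$.

\subsection{Expanding the Change in the Solution}

For $\phi\ge1$, call $\hat A$ an \emph{$(N,\phi)$-estimator} of $A$ if $\E\hat A=A$, $\|A\|\le C$, and, for all unit vectors $u,x$,
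\[
\E\|\hat Ax\|^2\le C\phi,\qquad\Var(u^\top\hat Ax)\le C\phi/N.
\]
This property is preserved by sums with boundedly many terms, by multiplication with fixed matrices of bounded norm, and by decreasing $N$.

Let $\hat A_1,\hat A_2,\hat X$ be independent. Suppose that $\hat A_i$ is an $(N,\phi_i)$-estimator, and that $\hat X$ has bounded mean and satisfies \eqref{eq:var}. Apply the law of total variance to one factor at a time. It shows that $\hat A_2\hat A_1$ is an $(N,\phi_1\phi_2)$-estimator and that, for unit vectors $u,x$,
\begin{equation}\label{eq:bil}
\Var\bigl((\hat A_1u)^\top\hat X(\hat A_2x)\bigr)\le C\phi_1\phi_2/N.
\end{equation}

For a child $v'$ of $v$, let $W^{v'}=M_{v'}^{-1}M_v$, so that $z_{v'}=W^{v'}z_v$.

\begin{lemma}\label{lem:expand}
Let $v$ be open, and condition on Step 1. For its children, there are decompositions $W^{v'}=\sum_{j=0}^{j_*}W_j^{v'}$ such that, for all $x$ and $j$,
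\begin{equation}\label{eq:expand}
\|W_j^{v'}x\|_{\Delta_v}^2\le C\alpha^{2j}\|x\|_{\Delta_v}^2,\qquad
\sum_{v'}\|W_j^{v'}x\|_{\Delta_{v'}}^2\le Cw^{2j}\|x\|_{\Delta_v}^2.
\end{equation}
For $j<j_*$, an $(N_v,(1+d/N_v)^j)$-estimator of $W_j^{v'}$ can be computed from $O(1)$ batches.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_l=v,v_{l+1}=v'$ be the path from the root. Abbreviate $\delta_t=\delta_{v_{t+1}}$, $\tilde\delta_t=\tilde\delta_{v_{t+1}}$, $P_t=P_{v_t}$ and $Q_t=Q_{v_t}$. Omit the index when $t=l$, and put $N=N_v$. We have $M_{v'}=H+F+F^\top+D$, where
\[
H=I+\sum_{t\le l}\tilde\delta_t,\qquad F=\sum_{t\le l}P_t\delta_tQ_t,\qquad D=\sum_{t\le l}\bigl(Q_t\delta_tQ_t+P_t\delta_tP_t-\tilde\delta_t\bigr).
\]
By \eqref{eq:inv}, $\|F\|\le C\sqrt\alpha$ and $\|D\|\le C\alpha$. The matrix $H$ is known, and $H\succeq I/2$ for large $T$.

Write $W^{v'}=I-(P+Q)M_{v'}^{-1}(P\delta+Q\delta)$, and expand $M_{v'}^{-1}$ in a Neumann series around $H$. Apart from $I$, the terms are words
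\[
\pm\,\Pi\,H^{-1}X_rH^{-1}\cdots X_1H^{-1}X_0,
\]
with $\Pi\in\{P,Q\}$, $X_0\in\{P\delta,Q\delta\}$ and $X_1,\dots,X_r\in\{F,F^\top,D\}$.

Read the letters in the order $X_0,\dots,X_r$, and start a new \emph{segment} at each letter other than $F^\top$. A segment is thus one such letter followed by zero or more letters $F^\top$. It is \emph{free} if it consists of $F$ alone or of $P\delta$ alone, and \emph{costly} otherwise. Suppose a word has $s$ costly segments. Its \emph{order} is $s-1$ if $\Pi=P$ and the last segment is costly, and is $s$ otherwise.

For $j<j_*$, let $W_j^{v'}$ be the sum of the words of order $j$ with $r<2j_*$, with $I$ added to $W_0^{v'}$. Put all remaining terms in $W_{j_*}^{v'}$.

\emph{Size.} Since $0\preceq\delta\preceq\Delta_v$, we have $\|\delta x\|\le C\|x\|_{\Delta_v}$ and $\|Q\delta x\|\le C\sqrt\alpha\|x\|_{\Delta_v}$. So the first segment maps $x$ to a vector of norm at most $C\|x\|_{\Delta_v}$, and at most $C\sqrt\alpha\|x\|_{\Delta_v}$ if the segment is costly. Each later segment has norm at most $C\alpha$ if costly, and at most $C\sqrt\alpha$ if free. Before $\Pi$ is applied, the vector therefore has norm at most $C\alpha^{s-1/2}\|x\|_{\Delta_v}$. There are four cases.
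\begin{itemize}
\item If $\Pi=Q$, applying $Q$ and taking the $\Delta_v$-norm supplies another factor $C\sqrt\alpha$.
\item If $\Pi=P$ and the last segment is costly, the order is $s-1$, so the bound already suffices.
\item If $\Pi=P$ and the last segment is $F$ alone, that segment supplies another factor $C\sqrt\alpha$.
\item If $\Pi=P$ and the last segment is $P\delta$ alone, then it is the only segment and $s=0$. The bound $C\|x\|_{\Delta_v}$ for the first segment suffices.
\end{itemize}
The tail $r\ge2j_*$ of the series contributes at most $C\alpha^{j_*}\|x\|_{\Delta_v}$. This proves the first inequality in \eqref{eq:expand}.

For $j\ge1$, the second inequality follows from the first, since $B\alpha^{2j}\le w^{2j}$. For $j=0$, let $y=M_vx$. By \eqref{eq:res} and telescoping,
\[
\sum_{v'}\|W^{v'}x\|_{\Delta_{v'}}^2=\sum_{v'}\|M_{v'}^{-1}y\|_{\Delta_{v'}}^2\le Cy^\top\bigl(M_v^{-1}-(M_v+\Delta_v)^{-1}\bigr)y\le C\|x\|_{\Delta_v}^2.
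\]
Now use $W_0^{v'}=W^{v'}-\sum_{j\ge1}W_j^{v'}$.

\emph{Estimation.} In each letter, replace every $\delta_t$ by $\hat\delta_t$, using different batches for different letters of a word. The estimate of the word is then unbiased. Each estimated letter satisfies \eqref{eq:var}, since $N_{v_t}\ge N$. Summing \eqref{eq:var} over an orthonormal basis of the range of $P_t$ gives
\[
\E\|P_t\hat\delta_tx\|^2\le C(1+\rank P_t/N_{v_t})\|x\|^2\le C\|x\|^2.
\]
So free segments have $(N,1)$-estimators.

A costly segment is estimated by $\hat Y=\hat A^\top\hat X$. Here $\hat X$ estimates its first letter, and $\hat A$ is a product of factors $H^{-1}$ and independent copies of $\hat F$. Thus $\hat A$ is an $(N,1)$-estimator, and \eqref{eq:bil} gives $\Var(u^\top\hat Yx)\le C/N$ for unit $u,x$. Summing over an orthonormal basis of $\R^{d+1}$ shows that $\hat Y$ is an $(N,1+d/N)$-estimator. Summing over an orthonormal basis of the range of $P$ shows that $P\hat Y$ is an $(N,1)$-estimator. The product rule now gives one factor $1+d/N$ for each unit of order.
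\end{proof}

\subsection{Allocating Samples and Estimating the Values}

The root has one \emph{piece}, the vector $e$, of order $|e|=0$. Each piece $p$ of an open node $v$ gives pieces $p'=W_j^{v'}p$ of its child $v'$, for $0\le j\le j_*$, with order $|p'|=|p|+j$. Pieces are labeled by their sequences of indices $j$. Each node $v$ has $O(1)$ pieces, and they sum to $z_v$.

The pieces are unknown. We assign to each piece $p$ of $v$ a known number $\beta(p)$ such that
\begin{equation}\label{eq:env}
\|p\|_{\Delta_v}^2\le C\beta(p).
\end{equation}
The root piece has $\beta(e)=1$ and is called \emph{tracked}. For $p'=W_j^{v'}p$, put $\beta^-(p')=w^{2j}\beta(p)$. By Lemma~\ref{lem:expand},
\begin{equation}\label{eq:envminus}
\|p'\|_{\Delta_v}^2\le C\beta^-(p').
\end{equation}
Call $p'$ tracked if $\beta^-(p')>\eps$. Once $h_{v'}\le h_v$ has been chosen, set
\[
\beta(p')=\begin{cases}h_{v'}w^{2|p'|}&\text{if $p'$ is tracked},\\\beta^-(p')&\text{otherwise}.\end{cases}
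\]
An untracked piece has $\beta\le\eps$, and its descendants are untracked. So a tracked $p'$ has a tracked parent, and $\beta^-(p')=h_vw^{2|p'|}$.

\begin{lemma}\label{lem:pair}
Let $v$ be open with child $v'$. Let each of $p_1,p_2$ be a piece of $v$ or of $v'$. Write $\beta_i=\beta(p_i)$ in the first case and $\beta_i=\beta^-(p_i)$ in the second. If $\beta_1\beta_2>\eps^2$, then $p_1^\top\delta_{v'}p_2$ and $p_1^\top\Delta_{v'}p_2$ can be estimated within $\eps/B$, with probability at least $1-T^{-7}$, from $O(\log T)$ batches.
\end{lemma}

\begin{proof}
The definition of $\eps$ implies that, for every integer $k\ge1$,
\begin{equation}\label{eq:key}
xw^{k-1}\ge\eps\quad\Longrightarrow\quad(w^3/x)^k\le(w^k/\eps)^{k+2}\eps^2\le d\eps^2.
\end{equation}
Neither piece contains a factor with index $j_*$, because that would give $\beta_1\beta_2\le w^{2j_*}\le\eps^2$. Assume $\beta_1\ge\beta_2$, and let $h=h_v$. Then $\beta_1>\eps$, so $p_1$ is tracked and $\beta_1=hw^{2|p_1|}$.

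If $p_2$ is tracked, put $\bar h=h$ and $j=0$. Otherwise, consider its first untracked ancestor, which may be $p_2$ itself. Let $j$ be the order of that ancestor, and let $\bar h\ge h$ be the weight of the parent of its node. In this case $\bar hw^{2j}\le\eps$. In both cases $\beta_2=\bar hw^{2|p_2|}$. With $k=|p_1|+|p_2|-j+1\ge1$, the hypothesis reads
\begin{equation}\label{eq:hyp}
\sqrt{h\bar h}\;w^{j+k-1}>\eps.
\end{equation}

Estimate every factor of the two pieces, and the middle matrix, from separate batches. The factors that make up the first $j$ units of order of $p_2$ come from nodes of weight at least $\bar h$. All other factors come from nodes of weight at least $h$. Put $\psi(x)=\max(1,w^3/x)$. By Lemma~\ref{lem:expand}, \eqref{eq:bil} and $N_v=B^3hd/w^3$, the estimate is unbiased and has variance at most $CV/(B^3d)$, where
\[
V=\psi(\bar h)^j\,\psi(h)^{k-1}\,\frac{w^3}h.
\]

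We claim that $V\le d\eps^2$. If $h\ge w^3$, then $V=w^3/h$, and \eqref{eq:key} with exponent $1$ applies because $h>\eps$. So let $h<w^3$, in which case $V=\psi(\bar h)^j(w^3/h)^k$. If $p_2$ is tracked, the claim follows from \eqref{eq:hyp} and \eqref{eq:key}. If it is untracked, squaring \eqref{eq:hyp} gives
\[
hw^{2(k-1)}>\eps\ge\bar hw^{2j}\ge hw^{2j}.
\]
Hence $j\ge k$ and $hw^{k-1}>\eps$. When $\bar h\ge w^3$, we have $V=(w^3/h)^k$, and \eqref{eq:key} applies. When $\bar h<w^3$, the inequalities $j\ge k$ and $\bar h\ge h$ give
\[
V=\Bigl(\frac{w^3}{\bar h}\Bigr)^j\Bigl(\frac{w^3}h\Bigr)^k\le\Bigl(\frac{w^3}{\sqrt{h\bar h}}\Bigr)^{j+k}.
\]
Then \eqref{eq:hyp} and \eqref{eq:key}, with exponent $j+k$, prove the claim.

The variance is thus at most $C\eps^2/B^3$. By Chebyshev's inequality, the error exceeds $\eps/B$ with probability at most $C/B\le1/4$. Take the median of $O(\log T)$ independent copies.
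\end{proof}

\paragraph{Step 2: weights and values.} All estimates in this step can share the same $O(\log T)$ batches, since we combine them only by a union bound.

For each tracked piece $p'$ of $v'$, Lemma~\ref{lem:pair} gives an estimate of $\|p'\|_{\Delta_{v'}}^2$. Adding $\eps/B$ yields a number $U(p')$ with
\[
\|p'\|_{\Delta_{v'}}^2\le U(p')\le\|p'\|_{\Delta_{v'}}^2+2\eps/B.
\]
Set
\[
h_{v'}=\min\Bigl\{h_v,\ \frac{\alpha\rank P_{v'}}d+\sum_{p'\text{ tracked}}w^{-2|p'|}U(p')\Bigr\}.
\]
If $p'$ is untracked or $h_{v'}=h_v$, then \eqref{eq:env} for $p'$ follows from \eqref{eq:envminus}. Otherwise it follows from $U(p')\le h_{v'}w^{2|p'|}$. The first two conditions in \eqref{eq:inv} follow from the definition of $h_{v'}$ and from $P_{v'}\preceq P_v$.

For the last condition, note that the same labels are tracked at all children of $v$. Fix such a label, of order $j$. By \eqref{eq:expand}, \eqref{eq:env} and $h_vw^{2j}>\eps$,
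\[
\sum_{v'}w^{-2j}U(p')\le Ch_v+2\eps w^{-2j}\le Ch_v.
\]
By \eqref{eq:rank}, the rank terms at one depth sum to at most $\operatorname{tr}(M_K-I)/d\le C$. So \eqref{eq:inv} is maintained.

To estimate the values, use
\[
G_v-G_{v'}=z_{v'}^\top\delta_{v'}z_v=\sum_{p',\,q}p'^\top\delta_{v'}q,
\]
where $p'$ and $q$ range over the pieces of $v'$ and of $v$. If $\beta^-(p')\beta(q)\le\eps^2$, drop the term. Its absolute value is at most $\|p'\|_{\Delta_v}\|q\|_{\Delta_v}\le C\eps$. Estimate each other term by Lemma~\ref{lem:pair}. Summing along the path from the root gives $|\hat G_{v'}-G_{v'}|\le C\eps$.

\subsection{Estimating the Vectors}

Every piece of a reached node $v$ has $\beta\le\max(h_v,\eps)$, so
\begin{equation}\label{eq:zenergy}
\|z_v\|_{\Delta_v}^2\le C\max(h_v,\eps).
\end{equation}

\paragraph{Step 3: vectors.} We maintain $\|\hat z_v-z_v\|\le Cw$. Pool $O(\log T)$ batches. If $h_v\ge w$, then $N_v\ge d/w^2$, and $\hat z_{v'}=\hat M_{v'}^{-1}e$ is accurate enough by \eqref{eq:op}. If $\eps<h_v<w$, use the notation of the proof of Lemma~\ref{lem:expand} and set
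\[
\hat z_{v'}=\hat z_v-H^{-1}P\hat\delta\hat z_v.
\]
Compare this with $z_{v'}=z_v-M_{v'}^{-1}\delta z_v$. By \eqref{eq:zenergy}, both $Q\delta z_v$ and $(M_{v'}^{-1}-H^{-1})P\delta z_v$ have norm at most $C\sqrt{\alpha h_v}\le Cw$. Replacing $z_v$ by $\hat z_v$ adds an error of at most $Cw$. Finally, $\|P(\hat\delta-\delta)\hat z_v\|\le Cw$, by \eqref{eq:op} on the span of $\hat z_v$ and the range of $P$. So $\|\hat z_{v'}-z_{v'}\|\le Cw$.

\paragraph{Output.} With their right endpoints removed, the terminal nodes partition $[0,B^J)$, and $B^J>K$. For an index $i$ in the terminal node $v$, return $\hat G_v$ and $\hat z_v$. If $v$ has depth $J$, then $M_i=M_v$. Otherwise $h_v\le\eps$, and \eqref{eq:res} and \eqref{eq:zenergy} give
\[
0\le G_v-G_i\le C\eps,\qquad\|z_v-z_i\|^2=\|M_i^{-1}(M_i-M_v)z_v\|^2\le C\eps.
\]
This proves Proposition~\ref{prop:chain}.\qed

\section{Proofs for the Regret Upper Bound}\label{app:regret}

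Constants may now also depend on $R,S,\kappa$ and $\lambda$.

\begin{proof}[Proof of Corollary~\ref{cor:est}]
Write $\eps=\eps(w)$. For a payment $c$ and $\mu\ge0$, put
\[
\Sigma=\Sigma_{\xhat}(c),\qquad g=\Sigma_x\theta^*,\qquad\nu_\mu=(\Sigma+\mu I)^{-1}g,\qquad f(\mu)=\E y^2-g^\top\nu_\mu.
\]
Completing the square gives, for all $\nu$,
\begin{equation}\label{eq:square}
\ell(c,\nu)-\lambda c+\mu\|\nu\|^2=f(\mu)+\|\nu-\nu_\mu\|_{\Sigma+\mu I}^2.
\end{equation}
By Lagrange duality, $\ell^*(c)=\lambda c+\max_{\mu\ge0}(f(\mu)-\mu S^2)$. The maximizer $\mu^*$ gives the optimal predictor $\nu^*=\nu_{\mu^*}$, and $\|\nu^*\|=S$ if $\mu^*>0$. Hence $\mu^*\le\|g\|/S\le\bar\mu:=R^2+S^2$.

\emph{One multiplier.} Fix $\mu\in[0,\bar\mu]$. From an observation at payment $c$, form
\[
Z=C_0\,(\xhat+\sqrt\mu\,\xi,\ y+\xi'),
\]
where $\xi\in\R^d$ and $\xi'\in\R$ are simulated standard Gaussians. Its second-moment matrix $M$ increases as the payment decreases. The quadratic form of $M$ at $(u,t)$ is at least $C_0^2(\E(u^\top\xhat+ty)^2+t^2)$. Also $\kappa\|u\|^2\le2\E(u^\top\xhat+ty)^2+2t^2\E y^2$. So $M\succeq I$ for a suitable constant $C_0$, and $Z$ has bounded subgaussian norm. With $e$ the last coordinate vector,
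\[
M^{-1}e=\frac{(-\nu_\mu,\,1)}{C_0^2(1+f(\mu))}.
\]
Since $0\le f\le C$, Proposition~\ref{prop:chain} estimates $f(\mu)$ within $C\eps$ and $\nu_\mu$ within $C\sqrt{w^2+\eps}$, for all payments in the set.

\emph{All multipliers.} The functions $f(\mu)$ and $u^\top\nu_\mu$, for unit $u$, are analytic and bounded by $C$ on $\operatorname{Re}\mu\ge-\kappa/2$. Interpolation at $O(\log T)$ Chebyshev points of $[0,\bar\mu]$ therefore has uniform error at most $T^{-2}$, and it amplifies errors at these points by $O(\log T)$ \citep[Theorems~8.2 and~15.2]{trefethen}. Run Proposition~\ref{prop:chain} at each point and interpolate. This gives $\hat f(\mu)$ and $\hat\nu_\mu$ with uniform errors $\Olog(\eps)$ and $\Olog(\sqrt{w^2+\eps})$.

Let $\hat\mu$ maximize $\hat f(\mu)-\mu S^2$ over a grid of mesh $T^{-2}$ in $[0,\bar\mu]$. Set $\hat\ell(c)=\lambda c+\hat f(\hat\mu)-\hat\mu S^2$. Since $f$ is Lipschitz, $\hat\ell(c)$ has error $\Olog(\eps)$.

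\emph{The predictor.} The multiplier $\hat\mu$ is $\Olog(\eps)$-optimal in the dual problem. So \eqref{eq:square}, with $\nu=\nu^*$ and $\mu=\hat\mu$, gives $\kappa\|\nu^*-\nu_{\hat\mu}\|^2=\Olog(\eps)$. Because $(1+\mu)\nu_\mu=g+(I-\Sigma)\nu_\mu$, the vector $(1+\hat\mu)\hat\nu_{\hat\mu}$ is within $r=\Olog(\sqrt{w^2+\eps})$ of $(1+\mu^*)\nu^*$.

Let $\hat\nu(c)$ be the projection of $(1+\hat\mu)\hat\nu_{\hat\mu}$ onto the ball of radius $S$. The projection of $(1+\mu^*)\nu^*$ is $\nu^*$, so $\|\hat\nu(c)-\nu^*\|\le r$. By \eqref{eq:square},
\[
\ell(c,\hat\nu(c))-\ell^*(c)=\|\hat\nu(c)-\nu^*\|_{\Sigma+\mu^*I}^2+\mu^*\bigl(S^2-\|\hat\nu(c)\|^2\bigr).
\]
The first term is $O(r^2)$. The second vanishes if $\mu^*=0$. It also vanishes if $\mu^*S\ge r$, since then $\|\hat\nu(c)\|=S$. In the remaining case it is at most $2\mu^*Sr\le2r^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
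Since $a<1$ and $\rho(a)>a$, we have $1/T\le w_*\le1/B$ for small $\gamma$ and large $T$. Rounding a payment up cannot increase the prediction error, so the best grid payment has loss at most $\ell^*+\lambda/T$, as observed by \citet{merlis}. All predictors have norm at most $S$, so each round has bounded expected regret. Failure events therefore contribute $O(1)$ in total, and we assume that all calls to \textsc{Estimate} succeed. The bounds below also hold if the horizon ends during a call.

The best grid payment is never eliminated. After the phase with parameter $w$, every surviving payment is within $4\bar\eps(w)$ of it in optimal loss. The first phase has $w>1/(2B)$, so it lasts $\Olog(B^7d)$ rounds. For $w\le1$, we have
\begin{equation}\label{eq:epsbound}
\eps(w)\le\max\{wd^{-1/3},w^2\}.
\end{equation}
A later phase with parameter $w$ uses the survivors and predictors of the phase with parameter $2w$. Each of its $\Olog(B^4d/w^3)$ rounds thus costs $\Olog(w^2+wd^{-1/3})$ relative to the best grid payment.

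After committing, the payment costs $\Olog(\eps(w_*))$ per round. Consider the least squares predictor $\hat\nu$ after $t\ge C(d+\log T)$ such rounds. By \eqref{eq:op}, with probability at least $1-T^{-3}$, the difference between the empirical and expected losses is $\Lambda$-Lipschitz on the ball, where $\Lambda=C\sqrt{(d+\log T)/t}$. Then
\[
\kappa\|\hat\nu-\nu^*\|^2\le\ell(c,\hat\nu)-\ell^*(c)\le\Lambda\|\hat\nu-\nu^*\|.
\]
So the excess loss is at most $\Lambda^2/\kappa$. Together with the earlier rounds since committing, these losses sum to $\Olog(d)$. Altogether,
\[
\Reg(T)=\Olog\Bigl(B^7\Bigl(\frac d{w_*}+\frac{d^{2/3}}{w_*^2}\Bigr)+T\eps(w_*)\Bigr).
\]

If $a\le1/2$, then $w_*=(d/T)^{1/3}\le d^{-1/3}$, and \eqref{eq:epsbound} gives $\eps(w_*)\le T^{-1/3}$. Each of $d/w_*$, $d^{2/3}/w_*^2$ and $T\eps(w_*)$ is at most $T^{2/3}$.

If $a>1/2$, then $d/w_*\le T^{\rho(a)}$. Also $\rho_k(a)-a\le\frac1{2(k+2)}$ for all $k$, so $\rho(a)-a\le1/6\le a/3$. This gives $d^{2/3}/w_*^2\le T^{\rho(a)}$. Finally, for each $k$, the inequality $\rho(a)\ge\rho_k(a)$ is equivalent to
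\[
1+k(a-\rho(a))-\frac a{k+2}\le\rho(a).
\]
Since $d\ge T^a/2$, it follows that $T\eps(w_*)\le2T^{\rho(a)}$. In both cases, $\Reg(T)=\Olog(T^{\rho(a)+7\gamma})$.

For fixed $\gamma$, each tree has polynomially many nodes, and each node has boundedly many pieces and words. The running time is therefore polynomial in $T$.
\end{proof}

\end{document}
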